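# A Short Derivation of the Subspace Leakage in Two-Step Root-MUSIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods for direction-of-arrival (DOA) estimation lose accuracy when the estimated signal subspace leaks into the true noise subspace. Shaghaghi and Vorobyov computed this leakage and its mean, to leading order, at both steps of their two-step root-MUSIC algorithm. In this paper, their four formulas are given a short, self-contained proof. The setting is a fixed uniform linear array with distinct sources, a nonsingular source covariance matrix, and white circular Gaussian noise. To first order, the subspace error at the second step is a convex combination of two errors made at the first step. Its squared norm gives the leakage, and a single second-moment identity gives the means. The remainders are shown to be cubic in the error of the sample covariance matrix. For a fixed scaling factor and $N$ independent, identically distributed snapshots with finite sixth moments, the formulas for the means hold up to $O(N^{-3/2})$.

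**Index Terms.** DOA estimation, perturbation analysis, root-MUSIC, sample covariance matrix, subspace leakage.

## I. Introduction

MUSIC [1] and root-MUSIC [2] locate sources by means of the eigenvectors of the sample covariance matrix. With finitely many snapshots, some of the energy of the estimated signal eigenvectors falls in the true noise subspace. Shaghaghi and Vorobyov [3] call the average of this energy the *subspace leakage*. To reduce it, they estimate the DOAs once, use the estimates to approximate the signal–noise cross terms of the sample covariance matrix, and subtract a multiple of those terms. Their main theoretical result consists of four leading-order formulas [3, Eqs. (26)–(29)]: the leakage before and after the correction, and the mean of each.

The first-order behavior of sample subspaces is classical [4]–[6], and so is that of the root-MUSIC angles [6], [7]. The derivation in [3] takes three tools from [6]: a recursive series for the sample projector, the formula for the angle errors, and two Gaussian fourth-moment identities. It carries the series to second order, expands the corrected leakage into sixteen matrix products, and then recombines them. Pinto and de Lamare [8] later applied the same correction to ESPRIT, but their analysis concerns the mean squared error of the covariance matrix. We know of no other derivation of the second-step leakage.

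In this paper, the four formulas are proved directly, under the model of Section II. Three observations shorten the argument.

1. The leakage is exactly a squared norm, so a first-order expansion of the subspace is enough.
2. Before it is squared, the second-step error has the form $(1-\gamma)X+\gamma Y$, where $\gamma$ is the scaling factor. The sixteen-term expansion is therefore unnecessary.
3. The matrix $X$ is a sum of products of independent factors, so its covariance requires no fourth moments.

The proof uses no lemma of [3] or [6]. Its outside ingredients are Weyl's eigenvalue inequality, Hurwitz's theorem, Cauchy's estimates, and, for the rate in $N$ only, a standard moment inequality. The first-order expansions themselves are known, and their sources are indicated where they are proved.

The formulas of [3] are truncated expansions written as equalities. Here they are stated with remainders, and one of the sums in [3, Eq. (29)] is evaluated in closed form. The array, the sources, and the noise level are fixed throughout, so no accuracy in the threshold region is claimed. The separate approximation of the root-swap probability in [3] is not considered.

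Section II describes the model and the algorithm. Section III states the theorem, Section IV illustrates it, and Section V concludes. The proofs for the first and second steps are in Appendices A and B.

## II. System Model and Background

A uniform linear array of $M$ sensors has the steering vector
$$a(\omega)=[1,\ e^{-j\omega},\ \dots,\ e^{-j(M-1)\omega}]^T,$$
where the spatial frequency $\omega$ is $2\pi\sin\theta$ times the sensor spacing in wavelengths. There are $K<M$ sources, with frequencies $\omega_1,\dots,\omega_K$ that are distinct modulo $2\pi$. Write $a_k=a(\omega_k)$ and $A=[a_1,\dots,a_K]$. The snapshots are
$$x(t)=As(t)+n(t),\qquad t=1,\dots,N. \tag{1}$$
The noise vectors are independent $\mathcal N_C(0,\sigma^2I)$ vectors and are independent of the source sequence. For every $t$, $E\{s(t)s^H(t)\}=S$, where $S$ is positive definite. Distinct frequencies and a nonsingular $S$ are also needed in [3], where the signal subspace has dimension $K$.

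The covariance matrix is $R=V+\sigma^2I$ with $V=ASA^H$. Its eigenvalues are $\lambda_1\le\dots\le\lambda_M$, and the first $M-K$ of them equal $\sigma^2$. Let $P=A(A^HA)^{-1}A^H$ be the signal projector. For any orthogonal projector $Q$, write $Q^\perp=I-Q$. The pseudo-inverse $V^\dagger$ satisfies $VV^\dagger=P$ and $PV^\dagger=V^\dagger P=V^\dagger$.

Let $\hat R=\frac1N\sum_t x(t)x^H(t)$, and let $\hat P$ project onto the eigenvectors of its $K$ largest eigenvalues. In the variable $z=e^{j\zeta}$, root-MUSIC finds the zeros of
$$f(\zeta)=a(\bar\zeta)^H\hat P^\perp a(\zeta). \tag{2}$$
Among the roots with $|z|\le1$, it selects the $K$ nearest to the unit circle. As usual, a root on the circle is counted with half its multiplicity. The angles of the selected roots are the estimates $\hat\omega_k$. They are labeled to match the true frequencies, with errors $\Delta\omega_k=\hat\omega_k-\omega_k\in(-\pi,\pi]$.

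Let $\hat P_A$ project onto the span of $a(\hat\omega_1),\dots,a(\hat\omega_K)$. For $\gamma\in[0,1]$, the second step of [3] replaces $\hat R$ by
$$\hat R^{(2)}=\hat R-\gamma(T+T^H),\qquad T=\hat P_A\hat R\hat P_A^\perp. \tag{3}$$
Ties and degenerate cases may be resolved by any measurable rule.

## III. Subspace Leakage

### A. Definition

Let $\tilde P$ project onto the eigenvectors of the $K$ largest eigenvalues of a Hermitian estimate of $R$. The leakage of that estimate is [3, Eq. (23)]
$$\rho=1-\frac1K\operatorname{Tr}\{\tilde PP\}.$$
Since both projectors have trace $K$,
$$K\rho=\|\tilde P^\perp P\|_F^2=\tfrac12\|\tilde P-P\|_F^2. \tag{4}$$
The leakages of $\hat R$ and $\hat R^{(2)}$ are denoted by $\rho_1$ and $\rho_2$.

### B. Analysis of the two steps

Put $\Delta R=\hat R-R$, and let $\epsilon=\|\Delta R\|$ be its spectral norm. Constants in $O(\cdot)$ depend only on $M$, $A$, $S$, and $\sigma^2$, unless stated otherwise. Regard $P$ as a function of the frequencies, and set
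$$dP=\sum_k\frac{\partial P}{\partial\omega_k}\Delta\omega_k.$$

Let $d_k=P^\perp a'(\omega_k)$, which is nonzero by Lemma 3. Let $b_k$ be the $k$th column of $A(A^HA)^{-1}$, so that $\sum_k a_kb_k^H=P$. With $\Sigma=V^\dagger RV^\dagger$, define
$$\tau=\operatorname{Tr}\Sigma=\sum_{k=1}^K b_k^H\Sigma a_k=\sum_{k=1}^K\frac{\lambda_{M-K+k}}{(\lambda_{M-K+k}-\sigma^2)^2}, \tag{5}$$
$$\kappa=\sum_{k=1}^K\sum_{i=1}^K\frac{(d_k^Hd_i)(b_i^Hb_k)}{\|d_k\|^2\|d_i\|^2}\operatorname{Re}\{(a_i^H\Sigma a_k)(d_k^Hd_i)\}. \tag{6}$$

**Theorem 1** (the formulas of [3], with remainders). *Assume the model of Section II.*

*(a) For every realization, uniformly in $\gamma\in[0,1]$,*
$$\rho_1=\frac1K\operatorname{Tr}\{V^\dagger\Delta R\,P^\perp\Delta R\,V^\dagger\}+O(\epsilon^3), \tag{7}$$
$$\begin{aligned}\rho_2={}&(1-\gamma)^2\rho_1+\frac{2\gamma(1-\gamma)}K\operatorname{Re}\operatorname{Tr}\{V^\dagger\Delta R\,P^\perp dP\}\\&+\frac{\gamma^2}K\operatorname{Tr}\{dP\,P^\perp dP\}+O(\epsilon^3).\end{aligned} \tag{8}$$

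*(b) For fixed $\gamma\in[0,1]$,*
$$E\{\rho_1\}=\frac{\sigma^2(M-K)\tau}{NK}+O(E\{\epsilon^3\}), \tag{9}$$
$$E\{\rho_2\}=\frac{\sigma^2}{NK}\Big[(1-\gamma)^2(M-K)\tau+\gamma(1-\gamma)\tau+\frac{\gamma^2}2\kappa\Big]+O(E\{\epsilon^3\}). \tag{10}$$

*(c) If the $s(t)$ are independent and identically distributed (i.i.d.) with finite sixth moments, as Gaussian sources are, then $E\{\epsilon^3\}=O(N^{-3/2})$. Here the constant also depends on those moments.*

Equations (7)–(9) are [3, Eqs. (26), (28), (27)]. Equation (10) is [3, Eq. (29)], which is written there in terms of $a_k^{(1)}=-ja'(\omega_k)$. To see this, note that $a_k^{(1)H}P^\perp a_i^{(1)}=d_k^Hd_i$, and that the only nonzero column of $P^\perp\partial A/\partial\omega_k$ is the $k$th, which equals $d_k$. The double sum in that equation is then $\kappa$, term by term. Its single sum is
$$\sum_k\frac{a_k^{(1)H}P^\perp\frac{\partial A}{\partial\omega_k}(A^HA)^{-1}A^H\Sigma a_k}{2j\,a_k^{(1)H}P^\perp a_k^{(1)}}=\frac12\sum_kb_k^H\Sigma a_k=\frac\tau2,$$
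and it carries the factor $2\gamma(1-\gamma)\sigma^2/(NK)$.

The proof is organized around the quantities
$$X=P^\perp\Delta R\,V^\dagger,\qquad \delta_k=\frac{\operatorname{Re}\{d_k^HXa_k\}}{\|d_k\|^2},\qquad Y=\sum_k\delta_kd_kb_k^H. \tag{11}$$
To first order, $X$ is the error of the sample signal subspace, $\delta_k$ is the $k$th angle error, and $Y$ is the error of the span of the estimated steering vectors. The appendices show that
$$K\rho_1=\|X\|_F^2+O(\epsilon^3),\qquad K\rho_2=\|(1-\gamma)X+\gamma Y\|_F^2+O(\epsilon^3), \tag{12}$$
and obtain the four formulas from these two estimates.

## IV. Examples

Suppose that the sources satisfy the assumption of Theorem 1(c), and put $L=M-K$. Subtracting (9) from (10) gives
$$E\{\rho_1\}-E\{\rho_2\}=\frac{\sigma^2\gamma}{NK}\Big[(2L-1)\tau-\gamma\Big((L-1)\tau+\frac\kappa2\Big)\Big]+O(N^{-3/2}).$$
Hence every sufficiently small fixed $\gamma>0$ strictly reduces the mean leakage once $N$ is large enough.

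For a single source, $b_1^Hb_1=1/M$ and $a_1^H\Sigma a_1=M\tau$, so $\kappa=\tau$. Therefore,
$$\lim_{N\to\infty}\frac{E\{\rho_2\}}{E\{\rho_1\}}=\frac{1+(2L-1)(1-\gamma)^2}{2L}.$$
For $M=10$, this ratio is $7/24$ at $\gamma=1/2$ and $1/18$ at $\gamma=1$.

## V. Conclusion

The leakage formulas of [3] have been proved, with remainders, for distinct sources with a nonsingular covariance matrix in white circular Gaussian noise. The covariance correction moves the first-order subspace error along the segment from $X$ to $Y$. The leakage is the normalized squared norm of that error, and its mean is determined by the second moments of $X$.

## Appendix A: Leakage at the First Step

It is enough to prove (7), (8), and (12) for $\epsilon$ below a fixed threshold $\epsilon_0>0$. Indeed, $\rho_1$, $\rho_2$, and $dP$ are bounded, while $X$ and $Y$ are $O(\epsilon)$. For $\epsilon\ge\epsilon_0$, every term in those equations is thus $O(1+\epsilon^2)=O(\epsilon^3)$.

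The first lemma is the classical subspace expansion [5], [6], proved by a residual argument in the style of Davis and Kahan [9].

**Lemma 1.** *Let $\Delta$ be Hermitian with $\eta=\|\Delta\|\le1$. The projector $\tilde P$ and the leakage $\rho$ of $R+\Delta$ satisfy*
$$\tilde P-P=O(\eta),\qquad \tilde P^\perp P=-P^\perp\Delta V^\dagger+O(\eta^2),\qquad K\rho=\|P^\perp\Delta V^\dagger\|_F^2+O(\eta^3).$$

*Proof.* Put $B=\tilde P^\perp(V+\Delta)$. Since $\tilde P$ commutes with $V+\Delta$, we have $B=B\tilde P^\perp$. By Weyl's inequality, the $M-K$ smallest eigenvalues of $V+\Delta$ lie in $[-\eta,\eta]$, so $\|B\|\le\eta$. Multiplying $\tilde P^\perp V=B-\tilde P^\perp\Delta$ on the right by $V^\dagger=PV^\dagger$ gives
$$\tilde P^\perp P=B(\tilde P^\perp P)V^\dagger-\tilde P^\perp\Delta V^\dagger .$$
The right side is $O(\eta)$, so $\tilde P-P=O(\eta)$ by (4). It follows that the first term on the right is $O(\eta^2)$, and that $\tilde P^\perp$ may be replaced by $P^\perp$ in the second at a cost of $O(\eta^2)$. The last claim follows from (4). ∎

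Taking $\Delta=\Delta R$ proves (7) and the first half of (12).

The second lemma supplies all the expectations. It is a finite-sample counterpart of the asymptotic eigenvector covariances used in [4].

**Lemma 2.** *For fixed $u,v\in\mathbb C^M$,*
$$E\{(Xu)(Xv)^H\}=\frac{\sigma^2}N(v^H\Sigma u)P^\perp,\qquad E\{(Xu)(Xv)^T\}=0. \tag{13}$$

*Proof.* Since $P^\perp RV^\dagger=0$ and $P^\perp x(t)=P^\perp n(t)$,
$$Xu=\frac1N\sum_t\big(x^H(t)V^\dagger u\big)\,P^\perp n(t).$$
The scalar coefficients depend only on the sources and on the vectors $Pn(t)$. The vectors $P^\perp n(t)$ are independent of all of these, and they are i.i.d. $\mathcal N_C(0,\sigma^2P^\perp)$. Circularity gives the second identity. In the first, only terms with equal time indices survive, and $E\{v^HV^\dagger x(t)x^H(t)V^\dagger u\}=v^H\Sigma u$. ∎

Take traces in the first identity and sum over $u=v$ in an orthonormal basis. This gives
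$$E\{\|X\|_F^2\}=\frac{\sigma^2}N(M-K)\tau, \tag{14}$$
which proves (9).

For part (c), the Marcinkiewicz–Zygmund inequality [10, Sec. 10.3] gives $E|\sum_{t=1}^N\xi_t|^3\le CN^{3/2}E|\xi_1|^3$ for centered i.i.d. variables $\xi_t$, with an absolute constant $C$. Apply it to the entries of $x(t)x^H(t)-R$.

## Appendix B: Leakage at the Second Step

The angle formula in the next lemma is known [6], [7]. The proof below factors out a pair of roots, as in [7], and compares three Taylor coefficients to control the remainder.

**Lemma 3.** *Each $d_k$ is nonzero and, for small $\epsilon$, $\Delta\omega_k=\delta_k+O(\epsilon^2)$.*

*Proof.* Since $K<M$, there is a vector $c$ with $c^Ha(\omega)=\prod_k(e^{-j\omega}-e^{-j\omega_k})$. It is orthogonal to every $a_k$, so this product equals $c^HP^\perp a(\omega)$. Its zeros are the $\omega_k$, and they are simple. Hence $d_k\ne0$, and the real zeros of $\|P^\perp a(\omega)\|^2$ are exactly the $\omega_k$, each of order two.

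As $\epsilon\to0$, we have $\hat P\to P$. By Hurwitz's theorem, the function $f$ in (2) then has exactly $2K$ zeros per period in a fixed thin strip about the real axis, two tending to each $\omega_k$. Because $f\ge0$ on that axis, these two form a conjugate pair $\omega_k+h$, $\omega_k+\bar h$, possibly a real double zero. Root-MUSIC selects the $K$ zeros with the smallest $\operatorname{Im}\zeta\ge0$, one from each pair. Thus $\Delta\omega_k=\operatorname{Re}h$, with $h\to0$.

Write
$$f(\omega_k+w)=(w-h)(w-\bar h)\,g(w),$$
and let $f_m$ and $g_m$ be the coefficients of $w^m$ in $f(\omega_k+w)$ and $g(w)$. The function $g$ is entire and uniformly bounded on $|w|=1$, so $g_0,g_1,g_2=O(1)$ by Cauchy's estimates. For real $w$, $f(\omega_k+w)=\|\hat P^\perp a(\omega_k+w)\|^2$, and Lemma 1 gives $\hat P^\perp a_k=-Xa_k+O(\epsilon^2)$. Computing each coefficient in both ways,
$$\begin{aligned}
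f_2&=g_0+O(|h|)&&=\|d_k\|^2+O(\epsilon),\\
f_0&=g_0|h|^2&&=O(\epsilon^2),\\
f_1&=-2g_0\operatorname{Re}h+O(|h|^2)&&=-2\operatorname{Re}\{d_k^HXa_k\}+O(\epsilon^2).
\end{aligned}$$
The first line keeps $g_0$ away from zero, so the second gives $h=O(\epsilon)$. Then $g_0=\|d_k\|^2+O(\epsilon)$, and the third line gives $\operatorname{Re}h=\delta_k+O(\epsilon^2)$. ∎

*The leakage.* By Lemma 3, $dP=O(\epsilon)$ and $\hat P_A=P+dP+O(\epsilon^2)$. As in [11], differentiate $P^2=P$ and $P^\perp a_k=0$ to obtain $P^\perp dP=dP\,P$ and $dP\,a_k=\Delta\omega_kd_k$. Since $P=\sum_ka_kb_k^H$,
$$P^\perp dP=dP\,P=\sum_k\Delta\omega_kd_kb_k^H=Y+O(\epsilon^2). \tag{15}$$
The term $\sigma^2I$ of $\hat R$ drops out of $T$, and $P^\perp V=0$. Therefore,
$$T^H=\hat P_A^\perp(V+\Delta R)\hat P_A=P^\perp\Delta R\,P-dP\,V+O(\epsilon^2)=(X-Y)V+O(\epsilon^2).$$
In particular, $T=O(\epsilon)$, $P^\perp T=O(\epsilon^2)$, and $P^\perp T^HV^\dagger=X-Y+O(\epsilon^2)$. By (3), $\hat R^{(2)}-R=O(\epsilon)$ and
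$$P^\perp(\hat R^{(2)}-R)V^\dagger=(1-\gamma)X+\gamma Y+O(\epsilon^2).$$
Lemma 1 now gives the second half of (12). Replacing $Y$ by $P^\perp dP$, as (15) allows, and expanding the square gives (8).

*The mean.* Let $p,q$ be fixed vectors in the noise subspace. Since $2\operatorname{Re}\alpha\operatorname{Re}\beta=\operatorname{Re}\{\alpha\bar\beta+\alpha\beta\}$, Lemma 2 implies
$$E\big\{\operatorname{Re}\{p^HXu\}\operatorname{Re}\{q^HXv\}\big\}=\frac{\sigma^2}{2N}\operatorname{Re}\{(v^H\Sigma u)(p^Hq)\}.$$
Apply this with $(p,u,q,v)=(d_k,a_k,d_k,b_k)$, and then with $(d_k,a_k,d_i,a_i)$. By (5), (6), and (11),
$$E\{\operatorname{Re}\operatorname{Tr}\{Y^HX\}\}=\sum_kE\big\{\delta_k\operatorname{Re}\{d_k^HXb_k\}\big\}=\frac{\sigma^2}{2N}\tau,$$
$$E\{\|Y\|_F^2\}=\sum_{k,i}(d_k^Hd_i)(b_i^Hb_k)\,E\{\delta_k\delta_i\}=\frac{\sigma^2}{2N}\kappa.$$
Substituting these two values and (14) into the expectation of (12) gives (10). This completes the proof of Theorem 1. ∎
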